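# A Short Proof for the Degrees of Freedom of Nearly-Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Tibshirani, Hoefling & Tibshirani (2011) that the degrees of freedom of nearly-isotonic regression equals the expected number of joined pieces in the fit. As a function of its own observation, each fitted value is continuous and confined to finitely many lines. It can change lines only where two of them cross. Its slope is therefore known at all but finitely many points, and one integration by parts gives the theorem. The proof uses no duality, subgradients, polyhedral geometry or differentiability theorem for Lipschitz maps. Applied to the tuning parameter, the same observation shows that joined pieces never split, which justifies the path algorithm. The degrees of freedom argument also covers nearly-convex fits.

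Key words: *nearly-isotonic regression*, *degrees of freedom*, *continuous selection*, *path algorithm*

## 1 Introduction

How many parameters do we spend in fitting a sequence $y_1,\ldots,y_n$ by one that is almost monotone? The fit in question, due to Tibshirani et al. (2011), is

$$\hat\beta_\lambda=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ \frac12\sum_{i=1}^n(y_i-\beta_i)^2+\lambda\sum_{i=1}^{n-1}(\beta_i-\beta_{i+1})_+, \tag{1}$$

where $\lambda\ge0$ and $x_+=\max(x,0)$. A *joined piece* is a maximal run of consecutive indices on which $\hat\beta_\lambda$ is constant. The main theorem of that paper says that, for normal data, the number $K_\lambda$ of pieces is unbiased for the degrees of freedom. The paper also shows that pieces never split as $\lambda$ grows, and builds a path algorithm on this fact.

The theorem is easy to guess: differentiate the formula for the level of a piece as if the pieces were fixed, and apply the identity of Stein (1981). The work lies in justifying this. The original proof passes to a dual projection onto a polytope, invokes the almost everywhere differentiability of Lipschitz maps, and argues that the face reached by the projection is locally constant for almost every $y$. For the details of that last step it refers to Meyer & Woodroofe (2000) and Tibshirani & Taylor (2011).

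A second route is to shift the data, which turns (1) into a fused lasso problem (Pastukhov 2024), and then apply the generalized lasso formula of Tibshirani & Taylor (2011, 2012). That formula also rests on a projection. It further requires showing that the boundary set of an optimal subgradient is locally constant almost everywhere, and relating this set to the jumps of the fit. Zou et al. (2007) gave an earlier local constancy argument for the lasso. Chen et al. (2020) and Minami (2020) treat broad classes of projection estimators and submodular penalties.

In this paper we replace these steps by a short lemma about functions of one real variable. The lemma is a special case of a familiar fact about continuous selections (see Scholtes 2012, Bolte & Pauwels 2020), and the formula to which we apply it is due to Tibshirani et al. (2011). Our contribution is to show that these two ingredients suffice, and we prove both from scratch. The entire proof of the theorem consists of Section 2 and Sections A.1 and A.3 of the Appendix.

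## 2 Nearly-isotonic fitting

Write $Q(\beta;y,\lambda)$ for the criterion in (1). It is strictly convex in $\beta$ and tends to infinity with $\|\beta\|_2$, so it has exactly one minimizer. Put $s_i=1(\hat\beta_{\lambda,i}>\hat\beta_{\lambda,i+1})$ for $1\le i<n$, and $s_0=s_n=0$. We need two facts about the fit.

*The level of a piece.* Let $A=\{a,\ldots,b\}$ be a piece, and add $\epsilon$ to the fitted values in $A$. The differences inside $A$ do not change. Those at its ends are nonzero, so they keep their signs when $|\epsilon|$ is small. The penalty therefore changes by exactly $\epsilon\lambda(s_b-s_{a-1})$. The derivative of the criterion at $\epsilon=0$ must vanish, which gives

$$\hat\beta_{\lambda,i}=\frac{\sum_{j\in A}y_j+\lambda(s_{a-1}-s_b)}{|A|}\qquad\text{for } i\in A. \tag{2}$$

In particular, $|\hat\beta_{\lambda,i}|\le\max_j|y_j|+\lambda$.

*Continuity in $(y,\lambda)$.* Let $(y^k,\lambda^k)\to(y,\lambda)$, with corresponding solutions $\beta^k$. These are bounded, by the last inequality. Passing to the limit in $Q(\beta^k;y^k,\lambda^k)\le Q(\beta;y^k,\lambda^k)$ shows that every limit point of $\beta^k$ minimizes $Q(\cdot\,;y,\lambda)$. By uniqueness, $\beta^k\to\hat\beta_\lambda$.

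The piece and the signs in (2) depend on $y$ and $\lambda$, but there are only finitely many possibilities for them. Together with continuity, this is enough to let us differentiate (2) as though they were constants.

**Lemma 1.** *Let $f$ be a continuous real function on an interval, and let $\mathcal L$ be a finite set of affine functions. Suppose that for each $t$ we are given some $\ell_t\in\mathcal L$ with $f(t)=\ell_t(t)$. Then $f$ is piecewise linear with finitely many knots, and $f'(t)$ is the slope of $\ell_t$ for all but finitely many $t$.*

Nothing is assumed about how $\ell_t$ depends on $t$. The proof is in Section A.1.

## 3 The path of solutions

We first fix $y$ and vary $\lambda$. (Section 4 does not depend on this section.) Applying Lemma 1 to (2) shows that, for all but finitely many $\lambda$,

$$\frac{d\hat\beta_{\lambda,i}}{d\lambda}=\frac{s_{a-1}-s_b}{|A|}, \tag{3}$$

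where $A=\{a,\ldots,b\}$ is the piece containing $i$ at $\lambda$. Thus the higher side of a jump never rises, and the lower side never falls. This gives the next lemma, proved in Section A.2.

**Lemma 2.** *For every $y$ and every $i<n$, the gap $|\hat\beta_{\lambda,i}-\hat\beta_{\lambda,i+1}|$ is nonincreasing in $\lambda\ge0$. In particular, neighbors that are joined at one value of $\lambda$ are joined at all larger values.*

The second assertion is Lemma 1 of Tibshirani et al. (2011). Following Friedman et al. (2007), they prove it by tracking subgradients through the inverse of a tridiagonal matrix, and then use it to build the path from the slopes. Here the slopes come first. For total variation denoising, the shrinking of gaps is noted by Liu et al. (2020), and a continuum version is proved by Cristoferi et al. (2025).

The path algorithm follows. By Lemma 2 and continuity, the difference $\hat\beta_{\lambda,i}-\hat\beta_{\lambda,i+1}$ has the sign of $y_i-y_{i+1}$ until it first vanishes, and is zero from then on. So $s_i=1(y_i>y_{i+1})$ at every boundary between pieces, and (2) assigns to each piece $A$ a line in $\lambda$ that depends only on $A$ and $y$. The piece follows this line until it meets a neighbor.

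**Algorithm 1** (modified pool adjacent violators; Tibshirani et al. 2011).

- *At $\lambda=0$, take the pieces to be the maximal runs of equal values in $y$.*
- *While the lines of some two neighboring pieces meet at a larger value of $\lambda$:*
  1. *Advance to the first such value.*
  2. *Join all neighbors that meet there, and compute the lines of the new pieces from* (2).

At most $n-1$ boundaries are removed. If we store the sum and endpoints of each piece, then a removal takes constant time and alters at most two other meeting times. Keeping these times in a heap gives a total cost of $O(n\log n)$, as in Hoefling (2010).

The path ends at the isotonic regression. Indeed, comparison with $\beta=0$ gives $\|y-\hat\beta_\lambda\|_2\le\|y\|_2$, so all of the final lines have slope zero. Every $s_i$ then equals $s_0=0$, so the final fit is monotone. It is the best monotone fit because the penalty vanishes on monotone sequences.

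## 4 Degrees of freedom

Now we fix $\lambda$ and vary $y$. Under the model $y\sim N(\mu,\sigma^2I)$, the degrees of freedom of the fit (Efron 1986) is

$$\mathrm{df}(\hat\beta_\lambda)=\frac1{\sigma^2}\sum_{i=1}^n\mathrm{Cov}(\hat\beta_{\lambda,i},y_i).$$

Let $N_i$ be the size of the piece that contains $i$.

**Theorem 1.** *Let $y\sim N(\mu,\sigma^2I)$, with any $\mu\in\mathbb R^n$ and $\sigma>0$. For every fixed $\lambda\ge0$,*

$$\mathrm{Cov}(\hat\beta_{\lambda,i},y_i)=\sigma^2\,\mathrm E(1/N_i),\qquad i=1,\ldots,n, \tag{4}$$

*and consequently*

$$\mathrm{df}(\hat\beta_\lambda)=\mathrm E(K_\lambda). \tag{5}$$

Equation (5) is equation (12) of Tibshirani et al. (2011). The proof, in Section A.3, moves one observation at a time. The coefficient of $y_i$ in (2) is $1/N_i$, Lemma 1 says that this coefficient is the derivative, and integration by parts turns the derivative into a covariance.

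## 5 Nearly-convex fitting

The proof of Theorem 1 makes little use of the form of the penalty. Replace it by $\lambda\sum_{k=1}^m(w_k^T\beta)_+$, for any fixed $w_1,\ldots,w_m\in\mathbb R^n$, and define

$$V=\{v: w_k^Tv=0\text{ whenever }w_k^T\hat\beta_\lambda=0\},\qquad g=\sum_{k:\,w_k^T\hat\beta_\lambda>0}w_k.$$

Adding $\epsilon v$ to the fit, with $v\in V$ and $|\epsilon|$ small, changes the penalty by $\epsilon\lambda g^Tv$. Hence $\hat\beta_\lambda-y+\lambda g$ is orthogonal to $V$. Since $\hat\beta_\lambda\in V$, we get

$$\hat\beta_\lambda=P(y-\lambda g), \tag{6}$$

where $P$ is the orthogonal projection onto $V$. Only finitely many pairs $(P,g)$ can occur. So the fit grows at most linearly in $(y,\lambda)$, and it is continuous by the argument of Section 2. Section A.3 now applies with (6) in place of (2) and $P_{ii}$ in place of $1/N_i$, giving

$$\mathrm{df}(\hat\beta_\lambda)=\mathrm E(\operatorname{tr}P)=\mathrm E(\dim V). \tag{7}$$

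This formula can also be deduced from Tibshirani & Taylor (2012), by writing $x_+=(x+|x|)/2$.

For nearly-convex fitting, take $w_k^T\beta=2\beta_{k+1}-\beta_k-\beta_{k+2}$ for $k=1,\ldots,n-2$. These vectors are linearly independent, so $\dim V$ is two plus the number of nonzero second differences of the fit. For nearly-isotonic fitting on a grid, or on any directed graph, $\dim V$ is the number of maximal connected regions on which the fit is constant.

## 6 Discussion

We have obtained both the degrees of freedom and the solution path by differentiating (2), once in $y_i$ and once in $\lambda$. The argument is short because it uses only a necessary condition for optimality. A proof that constructs the solution at nearby values of $y$ or $\lambda$ must certify that its candidate is optimal, and so must control the subgradients inside each piece. We never construct a candidate. The solution exists, moves continuously, and has only finitely many formulas available to it.

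Normality enters only through the integration by parts. The ordering of the data along a line matters in Lemma 2, whose proof uses the fact that a piece has at most two boundaries, carrying equal penalty weights. That lemma is not claimed for the general penalties of Section 5.

## A Appendix

### A.1 Proof of Lemma 1

Two distinct affine functions agree at no more than one point. Discard the finitely many points where two members of $\mathcal L$ agree, along with any endpoints of the interval. At a remaining point $t$, every $\ell\in\mathcal L$ other than $\ell_t$ has $\ell(t)\ne f(t)$. By continuity, all of these $\ell$ differ from $f$ throughout some neighborhood of $t$. At each point $f$ agrees with some member of $\mathcal L$, so $f=\ell_t$ on this neighborhood. Hence $f'(t)$ is the slope of $\ell_t$. Being locally affine, $f$ is affine on each of the finitely many intervals that remain. □

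### A.2 Proof of Lemma 2

Let $\delta(\lambda)=\hat\beta_{\lambda,i}-\hat\beta_{\lambda,i+1}$, and take any $\lambda$ at which (3) holds for all coordinates. If $\delta(\lambda)\neq0$, then there are pieces $A=\{a,\ldots,i\}$ and $B=\{i+1,\ldots,b\}$, and

$$\delta'(\lambda)=\frac{s_{a-1}-s_i}{|A|}+\frac{s_b-s_i}{|B|}.$$

When $\delta(\lambda)>0$ we have $s_i=1$, and both terms are nonpositive. When $\delta(\lambda)<0$ we have $s_i=0$, and both are nonnegative. Thus $(\delta^2)'=2\delta\delta'\le0$ at all but finitely many $\lambda$. Since $\delta^2$ is continuous, it is nonincreasing. □

### A.3 Proof of Theorem 1

Fix $i$ and all $y_j$ with $j\ne i$, and let $f(t)$ be the value of $\hat\beta_{\lambda,i}$ when $y_i=t$. By Section 2, $f$ is continuous and $f(t)=\ell_t(t)$, where

$$\ell_t(u)=\frac{u+\sum_{j\in A\setminus\{i\}}y_j+c\lambda}{|A|}.$$

Here $A$ is the piece containing $i$ when $y_i=t$, and $c\in\{-1,0,1\}$ is the corresponding value of $s_{a-1}-s_b$. There are finitely many pairs $(A,c)$. So by Lemma 1, $f$ is piecewise linear, and $f'=1/N_i$ at all but finitely many points.

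The $N(\mu_i,\sigma^2)$ density $\phi$ satisfies $(t-\mu_i)\phi(t)=-\sigma^2\phi'(t)$. Integrating by parts, as in Stein (1981),

$$\int(t-\mu_i)f(t)\phi(t)\,dt=\sigma^2\int f'(t)\phi(t)\,dt.$$

The boundary terms cancel at the knots because $f$ is continuous, and vanish at $\pm\infty$ because $f$ grows at most linearly. As the observations are independent, this says that

$$\mathrm E\big[(y_i-\mu_i)\hat\beta_{\lambda,i}\,\big|\,y_j,\ j\ne i\big]=\sigma^2\,\mathrm E\big[1/N_i\,\big|\,y_j,\ j\ne i\big].$$

Both random variables are integrable, since $|\hat\beta_{\lambda,i}|\le\max_j|y_j|+\lambda$ and $1/N_i$ is a bounded Borel function of the fit. Taking expectations gives (4). Finally, the terms $1/N_i$ add up to one over each piece, so $\sum_i1/N_i=K_\lambda$. Summing (4) over $i$ gives (5). □
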